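# CHANGES OF SCALE AND THE DINI TEST FOR PSEUDOCONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local test of Ginchev and Ivanov certifies pseudoconvexity under the extra condition $f'_+(x;u)+f'_+(x;-u)\ge0$ on the upper Dini derivative. We ask whether this condition can always be secured by replacing $f$ with $g\circ f$, where $g$ is increasing. For a continuous pseudoconvex function on an open convex subset of $\mathbb R^n$ we prove an alternative. Among the changes of scale that preserve pseudoconvexity, either one makes the condition hold everywhere, or one makes it fail on a set of levels of positive measure, but not both. For $n\le3$ the first case always occurs, and the upper Dini derivative, with infinite values allowed, can even be made subadditive at every point. For $n\ge4$ we construct locally Lipschitz pseudoconvex functions that fail the test in every scale, although they violate the condition only on a set of levels of arbitrarily small Hausdorff dimension.

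*Mathematics Subject Classification.* 26B25, 49J52, 26A27, 90C26.

*Key words and phrases.* Pseudoconvex functions, Dini derivatives, change of scale, fixed points, Sard's theorem.

## 1. Introduction

Unless stated otherwise, $X\subset\mathbb R^n$ is open and convex and $f\colon X\to\mathbb R$ is continuous. The *upper Dini derivatives* of first and second order are

$$f'_+(x;u)=\limsup_{t\downarrow0}\frac{f(x+tu)-f(x)}{t},\qquad f''_+(x;u)=\limsup_{t\downarrow0}\frac{f(x+tu)-f(x)-tf'_+(x;u)}{t^2/2},$$

the second being defined when the first is finite. We call $f$ *pseudoconvex* if $f(y)<f(x)$ implies $f'_+(x;y-x)<0$.

The following conditions carry the labels they have in Ginchev, Ivanov [8]. A condition holds *at $x$* if it holds there for all directions. An inequality containing the sum of $+\infty$ and $-\infty$ imposes no restriction.

- $(C_1)$ $\quad f'_+(x;u)+f'_+(x;-u)\ge0$.
- $(C_1')$ $\quad$ If $f'_+(x;u)\le0$ and $f'_+(x;-u)\le0$, then both vanish.
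- $(C_5)$ $\quad$ If $f'_+(x;u)=0$, then $f(x+tu)\ge f(x)$ for all small $t>0$.
- $(C_7)$ $\quad$ If $f'_+(x;u)=0$, then $f''_+(x;u)\ge0$.
- $(C_8)$ $\quad$ If $f'_+(x;u)=f''_+(x;u)=0$, then $f(x+tu)\ge f(x)$ for all small $t>0$.

By [8, Theorem 3.1], a pseudoconvex function satisfies $(C_5)$, $(C_7)$ and $(C_8)$ everywhere. Conversely, if $(C_1)$ holds everywhere, then either $(C_5)$ or the pair $(C_7)$, $(C_8)$ implies pseudoconvexity. Here $(C_1)$ may be weakened to $(C_1')$ [8, Remark 4.1].

The test misses some pseudoconvex functions, and two are exhibited in [8]: $\min\{x,2x\}$ violates $(C_1)$, and $\min\{x,x^2\}$ violates even $(C_1')$. Both, however, are increasing transforms of the function $x$. This suggests a question: *does every pseudoconvex function pass the test when its values are measured in a suitable scale?*

A *change of scale* is an increasing homeomorphism $g$ of $\mathbb R$. It is *admissible* for $f$ if $g\circ f$ is pseudoconvex, and *expanding* if $g(s)-s$ is nondecreasing. An expanding change of scale is admissible for every pseudoconvex function, since it can only enlarge a decrease.

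For continuous functions on open convex sets, Theorem 2.1 identifies the only obstruction to finding a suitable scale, in every finite dimension. Theorems 3.1 and 3.2 show that the answer to the question is affirmative exactly for $n\le3$.

The classical problem about scales asks when a quasiconvex function has a convex transform; see de Finetti [4] and Kannai [11]. There are counterexamples to that already in the plane. Later characterizations of pseudoconvexity keep the scale fixed: Ivanov [10] uses lower Dini derivatives, and Khanh, Phat [12] use second-order subdifferentials of $C^{1,1}$ functions. Differentiability of quasiconvex functions outside small sets is studied by Crouzeix [3] and Rabier [14], whereas our question allows no exceptional point. The threshold between dimensions three and four also appears for level sets of distance functions, in Ferry [6] and Fu [7]; see also Rataj, Zajíček [15]. We know of no earlier work on the question asked here.

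## 2. An alternative for changes of scale

Along with $(C_1)$ we consider subadditivity:

- $(C_1^s)$ $\quad f'_+(x;u+w)\le f'_+(x;u)+f'_+(x;w)$.

Taking $w=-u$ shows that $(C_1^s)$ implies $(C_1)$. Let $(C)$ stand for either of these two conditions, and put

$$V(f)=\{f(x)\mid (C)\text{ fails at }x\}.$$

**Theorem 2.1.** *Let $f$ be continuous and pseudoconvex on an open convex set $X\subset\mathbb R^n$. Exactly one of the following statements is true.*

(i) *For some admissible change of scale $g$, the function $g\circ f$ satisfies $(C)$ everywhere.*

(ii) *For some admissible change of scale $g$, the set $V(g\circ f)$ has positive Lebesgue measure.*

*In case* (i), *given $\varepsilon>0$, one can take $g$ expanding, with $0\le g(s)-s\le\varepsilon$ for all $s$, and with $g^{-1}$ everywhere differentiable.*

Besides Lebesgue's theorem on the differentiability of monotone functions, we use two known results.

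**Proposition 2.1** (Fan [5], Glicksberg [9]). *Let $P$ be a nonempty compact convex subset of a Hausdorff locally convex space. A set-valued map of $P$ into itself with closed graph and nonempty convex values has a fixed point.*

**Proposition 2.2** (Zahorski [17]; see also Bruckner [2]). *For every null set $N\subset\mathbb R$ there is a bounded, continuous, nondecreasing function $\mathbb R\to[0,\infty)$ whose derivative exists in $[0,+\infty]$ at every point and equals $+\infty$ on $N$.*

The version on $\mathbb R$ follows from the usual one on $[0,1]$ by composing with an increasing diffeomorphism of $\mathbb R$ onto $(0,1)$.

We recall that a continuous pseudoconvex function is quasiconvex. Otherwise, on some segment, there would be a nondegenerate compact subinterval on which $f$ exceeds both end values. By pseudoconvexity $f$ would decrease in both directions from each point of this subinterval, and so could not attain its minimum there.

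Call $(x,u,w,p)\in X\times(\mathbb R^n)^3$ a *kink* of $f$ if

- (K1) $\quad f'_+(x;u)<1$ and $f'_+(x;w)<-1$;
- (K2) $\quad |p|=1$, and $\langle p,y-x\rangle\le0$ whenever $f(y)<f(x)$;
- (K3) $\quad\langle p,u+w\rangle>0$.

The kink is *radial* if $w=-\sigma u$ for some $\sigma>0$.

The set $L=\{y\in X\mid f(y)<f(x)\}$ is open and contains $x+tw$ for small $t>0$. Thus (K1) and (K2) give $\langle p,w\rangle<0$. By (K3), $\langle p,u\rangle>0$, and $\sigma<1$ in the radial case. If $f$ is pseudoconvex, then

$$f(x+tu)>f(x)\quad\text{whenever } t>0,\ x+tu\in X. \tag{2.1}$$

Indeed, by (K2) we have $f\ge f(x)$ near $x+tu$. Equality in (2.1) would make $x+tu$ a local minimizer, which is impossible because $L\ne\emptyset$.

**Lemma 2.1.** *Let $f$ be continuous and pseudoconvex. Condition $(C_1^s)$ fails at $x$ if and only if $f$ has a kink at $x$. Condition $(C_1)$ fails at $x$ if and only if $f$ has a radial kink at $x$.*

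**Proof.** Write $\phi=f'_+(x;\cdot)$. At a kink, (K2) and (K3) give $\phi(u+w)\ge0>\phi(u)+\phi(w)$. At a radial kink, $\phi(-u)=\phi(w)/\sigma<-1$, so $\phi(u)+\phi(-u)<0$.

Conversely, let $(C_1^s)$ fail for $u,w$. Choose reals $\alpha>\phi(u)$ and $\beta>\phi(w)$ with

$$\alpha+\beta<\phi(u+w),\qquad \alpha\beta(\alpha+\beta)\ne0. \tag{2.2}$$

Put $u_1=u/|\alpha|$, $w_1=w/|\beta|$ and $v=u_1+w_1$. The function $\phi$ is positively homogeneous. It is also quasiconvex, as an upper limit of quasiconvex functions (cf. [3]). If $\alpha$ and $\beta$ had the same sign, then $(u+w)/|\alpha+\beta|$ would be a convex combination of $u_1$ and $w_1$, giving $\phi(u+w)<\alpha+\beta$. We may therefore assume $\alpha>0>\beta$, so that $\phi(u_1)<1$ and $\phi(w_1)<-1$.

Suppose $x+t_0v\in L$ for some $t_0>0$. For $a\in\mathbb R^n$, $s>0$ and $\tau=ts/t_0$ we have

$$x+t(a+sv)=(1-\tau)\Big(x+\frac{t}{1-\tau}a\Big)+\tau(x+t_0v).$$

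Letting $t\downarrow0$ and using quasiconvexity, we get $\phi(a+sv)\le\phi(a)$. Now

$$u+w=(\alpha+\beta)u_1+|\beta|v\ \text{ if }\alpha+\beta>0,\qquad u+w=|\alpha+\beta|w_1+\alpha v\ \text{ if }\alpha+\beta<0.$$

In both cases $\phi(u+w)<\alpha+\beta$, contrary to (2.2).

So the ray $\{x+tv\mid t\ge0\}$ misses the nonempty open convex set $L$. Separation gives $p$ satisfying (K2) and $\langle p,v\rangle\ge0$. Since $\langle p,w_1\rangle<0$, we have $\langle p,u_1\rangle>0$. Hence $(x,(1+\delta)u_1,w_1,p)$ is a kink for small $\delta>0$. It is radial if $w=-u$. □

**Lemma 2.2.** *Let $F$ be continuous and pseudoconvex, and let $(x,u,w,p)$ be a kink of $F$. Let $h$ be a change of scale that is admissible for $F$ and has a finite derivative at $F(x)$. Then $(x,Ku,Kw,p)$ is a kink of $h\circ F$ for some $K>0$.*

**Proof.** Only (K1) needs checking. Put $m=h'(F(x))$. There are $a<1<b$ such that $F(x+tu)\le F(x)+at$ and $F(x+tw)\le F(x)-bt$ for small $t>0$. Hence

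$$(h\circ F)'_+(x;u)\le am,\qquad (h\circ F)'_+(x;w)\le-bm.$$

If $m>0$, take $K=1/m$. If $m=0$, pseudoconvexity of $h\circ F$ gives $(h\circ F)'_+(x;w)<0$, and every large $K$ works. □

We next group the kinks into compact families. Let $X_1\subset X_2\subset\dots$ be compact subsets of $X$ whose interiors cover $X$. Let $\mathcal K_j$ consist of the quadruples that satisfy (K2), $|u|\le j$, $|w|\le j$, $\langle p,u+w\rangle\ge1/j$ and, for $0\le t\le1/j$,

$$\begin{gathered}x+tu\in X_j,\qquad x+tw\in X_j,\\ f(x+tu)\le f(x)+(1-1/j)t,\qquad f(x+tw)\le f(x)-(1+1/j)t.\end{gathered} \tag{2.3}$$

The union of the $\mathcal K_j$ is the set of all kinks. Since $f$ is continuous, all these requirements pass to limits, so $\mathcal K_j$ is compact. Its radial elements form a closed subset. In particular, $V(f)$ is $\sigma$-compact.

**Proof of Theorem 2.1.** When $(C)$ is $(C_1)$, "kink" means "radial kink" throughout this proof, and $\mathcal K_j$ is restricted accordingly.

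Suppose that $g_1$ is as in (i) and $g_2$ is as in (ii). Then $h=g_1\circ g_2^{-1}$ has a finite derivative at some point of $V(g_2\circ f)$. By Lemmas 2.1 and 2.2, $g_1\circ f$ violates $(C)$, a contradiction. So the two statements exclude each other.

Assume now that (ii) is false. For a kink $\kappa=(x,u,w,p)$ of $f$ write

$$\lambda(\kappa)=f(x),\qquad I_\kappa(t)=\big(f(x),\,f(x+tu)\big).$$

We shall construct a measure that gives the open intervals $I_\kappa(t)$ much more mass than $t$. All measures below are finite, nonnegative Borel measures on $\mathbb R$.

*Step 1. The kinks that survive a measure.* Fix $j$ with $\mathcal K_j\neq\emptyset$, and put

$$R_j(\mu)=\{\kappa\in\mathcal K_j\mid \mu(I_\kappa(t))\le t\text{ for all }0<t\le1/j\}.$$

For fixed $t$, the number $\mu(I_\kappa(t))$ is jointly lower semicontinuous in $(\mu,\kappa)$ under weak convergence, because the intervals are open and their endpoints are continuous in $\kappa$. Therefore

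$$\mu_k\to\mu,\quad \kappa_k\to\kappa,\quad \kappa_k\in R_j(\mu_k)\qquad\text{imply}\qquad\kappa\in R_j(\mu). \tag{2.4}$$

We claim that *for every $\delta>0$ there is an atomless measure $\mu$ of mass at most $\delta$ with $R_j(\mu)=\emptyset$.*

It suffices to find such a measure with atoms allowed. Indeed, its convolutions $\mu_k$ with the uniform distributions on $(0,1/k)$ are atomless, have the same mass and converge to it. By (2.4) and compactness, $R_j(\mu_k)=\emptyset$ for large $k$.

*Step 2. A fixed point.* Suppose, to the contrary, that $R_j(\mu)\ne\emptyset$ for all $\mu$ of mass at most $\delta$. Put $t_k=2^{-k}/j$. By (2.1) and compactness,

$$\eta_k=\min_{\kappa\in\mathcal K_j}\big(f(x+t_ku)-f(x)\big)>0.$$

Let $\chi=\sum_{k\ge1}kt_k\chi_k$, where $\chi_k$ is the uniform distribution on $(0,\eta_k)$. This is a finite measure.

Let $P$ be the set of probability measures on the compact set $\lambda(\mathcal K_j)$. It is convex, compact and metrizable in the weak topology. For $\nu\in P$ define

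$$T\nu=c\,(\nu+\nu*\chi),\qquad c=\frac{\delta}{1+\chi(\mathbb R)},$$

$$\Phi(\nu)=\{\nu'\in P\mid \operatorname{supp}\nu'\subset\lambda(R_j(T\nu))\}.$$

The map $T$ is weakly continuous and $T\nu$ has mass $\delta$. The set $\lambda(R_j(T\nu))$ is nonempty and compact, so $\Phi(\nu)$ is nonempty and convex.

To see that the graph of $\Phi$ is closed, let $\nu_k\to\nu$, $\nu_k'\to\nu'$ and $\nu_k'\in\Phi(\nu_k)$. Every $s\in\operatorname{supp}\nu'$ is a limit of points $s_k\in\operatorname{supp}\nu_k'$. Write $s_k=\lambda(\kappa_k)$ with $\kappa_k\in R_j(T\nu_k)$. Passing to a convergent subsequence and using (2.4), we get $s\in\lambda(R_j(T\nu))$.

By Proposition 2.1 there is $\nu\in\Phi(\nu)$. Thus every point of $\operatorname{supp}\nu$ is the level of a kink in $R_j(T\nu)$.

*Step 3. The fixed point yields* (ii). Let $s=\lambda(\kappa)$ with $\kappa\in R_j(T\nu)$. For every $k$,

$$t_k\ge T\nu(I_\kappa(t_k))\ge c\,\nu(\{s\})\,kt_k.$$

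Hence $\nu(\{s\})=0$, and $\nu$ has no atoms. So

$$g(s)=s+\frac{c}{2j}\,\nu((-\infty,s])$$

is an expanding change of scale. For $\kappa\in R_j(T\nu)$ and $0<t\le1/j$ we have $c\,\nu(I_\kappa(t))\le t$. Together with (2.3), this gives

$$g(f(x+tu))-g(f(x))\le\Big(1-\frac1{2j}\Big)t,\qquad g(f(x+tw))-g(f(x))\le-\Big(1+\frac1j\Big)t.$$

Thus $\kappa$ is a kink of $g\circ f$, and $V(g\circ f)\supset g(\operatorname{supp}\nu)$. The Lebesgue measure of $g(\operatorname{supp}\nu)$ is the Stieltjes measure $dg(\operatorname{supp}\nu)$, which is at least $c/(2j)$. This is (ii), which we assumed false. The claim is proved.

*Step 4. Construction of the scale.* For $j,k\ge1$ choose an atomless measure $\mu_{jk}$ of mass at most $2^{-j-k}$ with $R_j(\mu_{jk})=\emptyset$. Then $\mu=\sum_{j,k}k\mu_{jk}$ is finite and atomless. For $\kappa\in\mathcal K_j$ and each $k$ there is $t>0$ with $t<\mu_{jk}(I_\kappa(t))\le2^{-k}$, and then $\mu(I_\kappa(t))>kt$. Consequently

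$$\limsup_{t\downarrow0}\frac{\mu(I_\kappa(t))}{t}=+\infty\quad\text{for every kink }\kappa\text{ of }f. \tag{2.5}$$

The function $G(s)=\mu((-\infty,s])$ has a finite derivative outside a null set $N$. Let $H$ be the function given by Proposition 2.2 for $N$, and put

$$g(s)=s+\varepsilon'\big(G(s)+H(s)\big).$$

For small $\varepsilon'>0$ this is an expanding change of scale with $0\le g(s)-s\le\varepsilon$. Its derivative exists in $[1,+\infty]$ at every point, so $g^{-1}$ has a finite derivative everywhere.

Suppose that $F=g\circ f$ has a kink $(x,u,w,p)$. By Lemma 2.2 with $h=g^{-1}$, some $(x,Ku,Kw,p)$ is a kink of $f$. Then (2.5) gives $F'_+(x;Ku)=+\infty$, contrary to $F'_+(x;u)<1$. So $F$ has no kinks, and (i) follows from Lemma 2.1. □

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, if $V(f)$ is countable, then* (i) *holds.*

**Proof.** Let $g$ be admissible. By Lemmas 2.1 and 2.2, each point of $V(g\circ f)$ at which $g^{-1}$ has a finite derivative belongs to $g(V(f))$. Hence $V(g\circ f)$ is null, and (ii) is false. □

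Theorem 3.2 below shows that "countable" cannot be replaced by "null".

## 3. The role of the dimension

**Theorem 3.1.** *Let $n\le3$, let $f$ be continuous and pseudoconvex on an open convex set $X\subset\mathbb R^n$, and let $\varepsilon>0$. There is an expanding change of scale $g$, with $0\le g(s)-s\le\varepsilon$ and with $g^{-1}$ everywhere differentiable, such that $g\circ f$ is pseudoconvex and satisfies $(C_1^s)$ at every point. In particular, $g\circ f$ satisfies $(C_1)$, $(C_5)$, $(C_7)$ and $(C_8)$ everywhere.*

**Proof.** Take $(C)=(C_1^s)$. We show that $V(F)$ is null for every continuous pseudoconvex $F$ on $X$. Applied to $F=g\circ f$ for all admissible $g$, this excludes case (ii) of Theorem 2.1. The argument combines Minty's parametrization of monotone sets [13] with a standard count from the proof of Sard's theorem (cf. Bates [1] and Ferry [6]).

Form the families $\mathcal K_j$ for $F$, and fix one of them. By compactness, it suffices to show that each of its elements has a neighbourhood in $\mathcal K_j$ whose levels form a null set.

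Choose a coordinate $i$ in which the vector $p$ of the given element is nonzero, and put $q=p/|p_i|$ for all nearby elements. By (K3) and continuity, there are $c>0$ and a compact neighbourhood in which any two elements satisfy

$$q_i=q_i',\qquad\langle q',u\rangle+\langle q,w'\rangle\ge c,\qquad|F(x')-F(x)|\le1/j.$$

Let $d=F(x')-F(x)>0$. By (2.3), $F(x+du)<F(x')$ and $F(x'+dw')<F(x)$. Hence (K2) gives

$$\langle q',x+du-x'\rangle\le0,\qquad\langle q,x'+dw'-x\rangle\le0.$$

Adding these, we get $cd\le\langle q'-q,x'-x\rangle$. Let $z\in\mathbb R^{n-1}$ be obtained from $x+q$ by deleting coordinate $i$. Since $q_i'=q_i$ and $4\langle a,b\rangle\le|a+b|^2$, we obtain $4cd\le|z'-z|^2$.

Thus the level is a function $\lambda$ of $z$, defined on a compact set $Z\subset\mathbb R^{n-1}\subset\mathbb R^2$, and

$$|\lambda(z)-\lambda(z')|\le M|z-z'|^2,\qquad M=1/(4c).$$

Fix an integer $m\ge1$, and consider the $O(r^{-2})$ closed squares of a grid of side $r$ that meet $Z$. Divide each into $m^2$ equal closed subsquares, and call it *full* if all of them meet $Z$.

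In a full square, any two points of $Z$ are joined by a chain in $Z$ of at most $m$ steps, each of length at most $3r/m$. So the oscillation of $\lambda$ there is at most $9Mr^2/m$.

Each of the other squares has a subsquare inside $\{y\mid 0<\operatorname{dist}(y,Z)\le2r\}$. The area of this set tends to $0$ with $r$, so there are only $o(r^{-2})$ such squares. The oscillation on each is at most $2Mr^2$.

Letting $r\downarrow0$ bounds the measure of $\lambda(Z)$ by a constant times $1/m$. Since $m$ is arbitrary, $\lambda(Z)$ is null. □

We obtain a characterization that covers all continuous pseudoconvex functions in these dimensions.

**Corollary 3.1.** *Let $n\le3$. A continuous function $f$ on an open convex set $X\subset\mathbb R^n$ is pseudoconvex if and only if $f$ satisfies $(C_5)$ everywhere and $g\circ f$ satisfies $(C_1)$ everywhere for some expanding change of scale $g$.*

**Proof.** Necessity follows from Theorem 3.1. For sufficiency, put $F=g\circ f$. Each increment of $f$ has the same sign as the corresponding increment of $F$, and no larger modulus. Thus $F'_+(x;u)=0$ implies $f'_+(x;u)=0$, and $F$ inherits $(C_5)$. By [8, Theorem 3.1], $F$ is pseudoconvex.

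If $f(y)<f(x)$, it follows that $f(x+t(y-x))<f(x)$ for small $t>0$. Hence $f'_+(x;y-x)\le0$, and $(C_5)$ excludes equality. □

In higher dimensions even the weaker condition $(C_1')$ may be out of reach.

**Theorem 3.2.** *Let $n\ge4$ and $\varepsilon>0$. There is a locally Lipschitz pseudoconvex function $f\colon\mathbb R^n\to\mathbb R$ with the following properties.*

(i) *There is a compact set $\Lambda\subset\mathbb R$ of Hausdorff dimension less than $\varepsilon$ such that $(C_1)$ holds at every $x$ with $f(x)\notin\Lambda$.*

(ii) *For every strictly increasing $g\colon\mathbb R\to\mathbb R$, either $g\circ f$ violates $(C_1')$, or it is not pseudoconvex and violates both $(C_5)$ and one of $(C_7)$, $(C_8)$.*

**Proof.** It suffices to treat $n=4$ and then add dummy variables. The use of a Cantor set with a digit function follows the counterexamples of Whitney [16] and Ferry [6].

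*Construction.* Put $\rho=2/5$. Take an integer $\theta\ge2$, and set

$$b=\rho^{-2\theta}>39,\qquad\gamma=\frac{\log8}{\log b}.$$

We choose $\theta$ so large that $\gamma<\varepsilon$. For every choice of $\theta$,

$$\theta\gamma=\frac{\log8}{\log(25/4)}>1. \tag{3.1}$$

Let $Z\subset\mathbb R^3$ consist of the points with coordinates $z_i=\sum_{k\ge1}a_{ik}\rho^k$, where $a_{ik}\in\{0,1\}$. It is a product of three Cantor sets. Put

$$d_k=a_{1k}+2a_{2k}+4a_{3k},\qquad\lambda(z)=c_0\sum_{k\ge1}d_kb^{-k},\qquad\Lambda=\lambda(Z).$$

If the digit sequences $(d_k)$ of $z$ and $z'$ first differ at the place $k$, then

$$|z-z'|\ge\rho^k/3,\qquad \tfrac12c_0b^{-k}\le|\lambda(z)-\lambda(z')|\le8c_0b^{-k}. \tag{3.2}$$

As $Z$ is bounded, we can fix $c_0>0$ so small that

$$|\lambda(z)-\lambda(z')|\le\tfrac12\min\{|z-z'|^2,\ |z-z'|^{2\theta}\}. \tag{3.3}$$

Let $\psi(r)=r$ for $r\le0$ and $\psi(r)=r^\theta$ for $r\ge0$. For $x=(y,s)\in\mathbb R^3\times\mathbb R$ define

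$$\ell_z(x)=s+|y|^2-|y-z|^2,\qquad f(x)=\max_{z\in Z}\big[\lambda(z)+\psi(\ell_z(x))\big].$$

Each $\ell_z$ is affine in $x$, and $f$ is locally Lipschitz. Call $z$ *active* at $x$ if it attains the maximum.

*Pseudoconvexity.* Let $f(x')<f(x)$ and $v=x'-x$. Choose $t_k\downarrow0$ realizing $f'_+(x;v)$, and let $z^k$ be active at $x+t_kv$. We may assume that $z^k\to z$, and then $z$ is active at $x$. Since $\psi$ is increasing, $\ell_z(x')-\ell_z(x)=-2c$ for some $c>0$. Put $r_k=\ell_{z^k}(x)$, so that $r_k\to r=\ell_z(x)$. For large $k$,

$$f(x+t_kv)-f(x)\le\psi(r_k-ct_k)-\psi(r_k). \tag{3.4}$$

If $r\ne0$, this gives $f'_+(x;v)\le-c\psi'(r)<0$.

Let $r=0$, so that $f(x)=\lambda(z)$. Then $r_k=\sum_{i=1}^3\beta_{ik}$, where

$$\beta_{ik}=(y_i-z_i)^2-(y_i-z_i^k)^2.$$

Suppose that for some $i$ we have $\beta_{ik}>0$ infinitely often. Then $y_i\ne z_i$. For large such $k$, the number $h_k=|z_i^k-z_i|$ is positive and $\beta_{ik}\ge|y_i-z_i|h_k$. Replace the $i$-th coordinate of $z$ by $z_i^k$. The resulting point $\zeta$ lies in $Z$, and $\ell_\zeta(x)=\beta_{ik}$. By (3.3),

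$$f(x)\ge\lambda(\zeta)+\beta_{ik}^\theta\ge\lambda(z)-\tfrac12h_k^{2\theta}+|y_i-z_i|^\theta h_k^\theta>\lambda(z)$$

for large such $k$, a contradiction. So $r_k\le0$ for all large $k$, and (3.4) gives $f'_+(x;v)\le-c<0$.

*Property* (i). For each $k$, the set $\Lambda$ is covered by $8^k$ intervals of length $O(b^{-k})$. Its Hausdorff dimension is therefore at most $\gamma$. If $f(x)\notin\Lambda$ and $z$ is active at $x$, then $\ell_z(x)\ne0$. Hence $\lambda(z)+\psi\circ\ell_z$ is a minorant of $f$ that touches $f$ at $x$ and is differentiable there. So $f'_+(x;\cdot)$ dominates a linear function, and $(C_1)$ holds at $x$.

*Property* (ii). For $z\in Z$ put $x_z=(z,-|z|^2)$, and let $e=(0,0,0,1)$. Then $\ell_{z'}(x_z+te)=t-a$, where $a=|z-z'|^2$. For $t\ge0$ we claim that

$$f(x_z-te)=\lambda(z)-t,\qquad \lambda(z)\le f(x_z+te)\le\lambda(z)+(2t)^\theta. \tag{3.5}$$

The lower bounds come from $z'=z$. The upper bound in the first relation follows from $\lambda(z')\le\lambda(z)+a/2$. In the second relation, (3.3) shows that the terms with $a\ge2t$ are at most $\lambda(z)+a/2+t-a\le\lambda(z)$. Those with $a<2t$ are at most $\lambda(z)+\frac12(2t)^\theta+t^\theta$. This proves (3.5).

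Let $\nu$ be the distribution of $\lambda$ when the digits $d_k$ are independent and uniform, and put $G(s)=\nu((-\infty,s])$. By (3.2), an interval shorter than $\frac12c_0b^{-k}$ has $\nu$-measure at most $8^{-k}$. Thus $G$ is Hölder continuous with exponent $\gamma$.

Put $g_0(s)=s+G(s)$ and $F=g_0\circ f$. By (3.5) and (3.1),

$$0\le F(x_z+te)-F(x_z)=O(t^{\theta\gamma})=o(t)\quad\text{as }t\downarrow0.$$

Moreover, the set $\{F(x_z)\mid z\in Z\}=g_0(\Lambda)$ has Lebesgue measure at least $\nu(\Lambda)=1$.

Now let $g$ be strictly increasing. The monotone function $g\circ g_0^{-1}$ has a finite derivative at $F(x_z)$ for some $z$. For this $z$ we get $(g\circ f)'_+(x_z;e)=0$, while by (3.5) the function $g\circ f$ decreases strictly from $x_z$ in the direction $-e$.

If $(g\circ f)'_+(x_z;-e)<0$, then $(C_1')$ fails. Otherwise this derivative vanishes, and the strict decrease contradicts both pseudoconvexity and $(C_5)$. It also gives $(g\circ f)''_+(x_z;-e)\le0$, so $(C_7)$ or $(C_8)$ fails. □

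Composing the function on $\mathbb R^4$ with a linear surjection gives a radially continuous pseudoconvex function with property (ii) on every real linear space of dimension at least four. Such spaces, without a topology, are the setting of [8].

## 4. Final remarks

**Remark 4.1.** The fixed point argument is needed for the kinks with $f'_+(x;u)=0$, like the one of $\min\{x,x^2\}$. To see this, take $(C)=(C_1)$ in Theorem 2.1 and suppose that $f$ satisfies $(C_1')$. Then $f'_+(x;u)>0$ at every radial kink. If $V(f)$ is null, add to the identity the function of Proposition 2.2 with $N=V(f)$. By Lemma 2.2, the resulting scale leaves no radial kinks.

For such $f$, therefore, case (i) holds exactly when $V(f)$ is null. Theorem 3.2 shows that this criterion fails in general: a null set of levels may acquire positive measure in another scale and still carry kinks.

The next example shows that infinite Dini derivatives must be allowed in Theorem 3.1, even for Lipschitz functions.

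**Example 4.1.** The function $f(y,s)=\max\{\min\{s,s^2\},\,y-1\}$ is Lipschitz and pseudoconvex on $\mathbb R^2$. Let $g$ be admissible, and suppose that $g\circ f$ satisfies $(C_1)$ at the origin. The derivative in the direction $(0,-1)$ is negative, so

$$\limsup_{t\downarrow0}\frac{g(t^2)-g(0)}{t}>0.$$

Hence $g'_+(0;1)=+\infty$. Near $(1,-1)$ we have $f=y-1$, so $(g\circ f)'_+((1,-1);(1,0))=+\infty$.

Finally, continuity of $f$ cannot be replaced by upper semicontinuity in Theorem 3.1, and openness of $X$ cannot be omitted.

**Example 4.2.** The function on $\mathbb R$ that equals $1$ at the origin and $0$ elsewhere is upper semicontinuous and pseudoconvex. In every scale, its Dini derivatives at the origin in the directions $\pm1$ are both $-\infty$.

**Example 4.3.** Let $X=\{(y,s)\in\mathbb R^2\times\mathbb R\mid |y|\le1\}$, $\psi(r)=\min\{r,2r\}$ and $e_a=(\cos a,\sin a)$. Define

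$$f(y,s)=\max_{0\le a\le1}\Big[a+\psi\Big(s-2\sqrt{1-\langle e_a,y\rangle}\Big)\Big].$$

This function is continuous. The arguments of $\psi$ are convex functions of $(y,s)$, and the slopes of $\psi$ lie in $[1,2]$. Hence $f(x')<f(x)$ implies

$$f(x+t(x'-x))\le f(x)-\tfrac t2\big(f(x)-f(x')\big),\qquad 0\le t\le1,$$

so $f$ is pseudoconvex.

Since $2\sqrt{1-\cos\tau}\ge|\tau|$ for $|\tau|\le1$, we have $f(e_a,s)=a+\psi(s)$ for every $a\in[0,1]$. Any change of scale $g$ has a finite derivative $m$ at some such $a$. At $(e_a,0)$ the two vertical Dini derivatives of $g\circ f$ are then $m$ and $-2m$. If $m>0$, Condition $(C_1)$ fails. If $m=0$, the function $g\circ f$ is not pseudoconvex.
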